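# On the minimax optimality of discounting for economic model predictive control without terminal conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discounting the stage cost allows economic model predictive control (E-MPC) to handle optimal periodic operation without knowledge of the optimal orbit. We determine how much could be gained by any other objective that is fixed independently of the control problem. The objective may be nonlinear. It must be continuous and almost everywhere differentiable in the predicted stage costs, with derivatives that are non-negative, and positive for the applied steps. We measure the loss in asymptotic average performance relative to the cost of recovering from past decisions. Over all problems satisfying the usual dissipativity and controllability assumptions, with arbitrary period, we compute the minimax loss exactly for every prediction horizon $N$ and every control horizon. An explicit discount attains it. For control horizon one the value is asymptotically $4/N$, whereas the linear discount has worst-case loss exactly $(1+\frac12+\dots+\frac1N)/N$. We also construct a single problem on which, for the worst initial state, no tuning of the discount improves the order $1/N$ by more than a prescribed, arbitrarily slowly vanishing factor.

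**Keywords:** Economic model predictive control, periodic optimal control, performance limits.

## 1 Introduction

Under dissipativity and controllability assumptions, E-MPC without terminal conditions is nearly optimal for long horizons if the best operation is a steady state [4]. If the best operation is periodic, the controller may postpone approaching it forever [3]. Two remedies are known. One can apply several inputs of each optimal sequence [3], or one can discount the stage cost linearly [2]. Schwenkel, Briem, Müller, and Allgöwer [1] extended the second remedy to a large class of discount functions, and the corresponding value functions are studied in [5]. These guarantees are qualitative. The authors of [1] propose the discount as a tuning variable and ask which discount to prefer and which rates can be guaranteed.

We answer these questions in the worst-case sense, and we do not restrict the competitors to discounts. A designer could also use increasing weights, optimize over the horizon length, transform the costs nonlinearly, or penalize non-periodic predictions. Our main result, Theorem 1, shows that none of this helps. Among all objectives that are fixed in advance and satisfy a mild regularity and monotonicity condition, the smallest worst-case loss with prediction horizon $N$ and control horizon $M$ is exactly
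$$
\frac{R_{\lfloor N/M\rfloor}}{M},\qquad\text{where}\quad R_1=1,\quad R_{n+1}=R_n-\tfrac14R_n^2, \tag{1}
$$
and a discount attains it. Here the worst case is taken over the problem class of [1], and the loss is normalized by a recovery bound (Definition 1). Periodic operation is essential, since for steady states a nonlinear objective can beat every discount (Example 1).

We further compute the worst-case loss of every log-concave discount for $M=1$. We show that every discount function admitted in [1] misses the optimum by a factor of order at least $\ln N$. Theorem 2 limits what can be gained by choosing the discount after the problem is known.

The closest quantitative results come from fixed-point theory. Dynamic programming for a discounted cost is a Halpern iteration [6] of the Bellman operator. Its fixed-point residual is $O(1/N)$ for suitable steps [7]. Contreras and Cominetti [8] found tight residual bounds in normed spaces, including the recursion in (1) and a harmonic-number bound for the steps that correspond to the linear discount; see also [9]. Our upper bound (Lemmas 1 and 2) adapts their analysis. For weakly communicating Markov decision processes, Lee and Ryu [10] bound the loss of the resulting policy by $O(1/N)$. Their lower bound matches up to a factor of 8, but it concerns the Bellman residual of methods obeying a linear span condition. A large residual does not imply a bad policy, and their example has only one action.

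Our contribution is the exact lower bound on the closed-loop cost, including for nonlinear objectives. The analogous optimality statement for residuals is false, since other fixed-point methods improve on Halpern's [11]. Our examples combine the waiting loop of [3] with fan-shaped graphs like those used to model procrastination in [14]. The use of Ramsey's theorem to force a local rule to behave uniformly is borrowed from distributed computing [13].

*Outline.* Section 2 defines the problem class and the objectives. Section 3 contains the results, with four lemmas deferred to Appendix A. Section 4 gives numerical values and Section 5 concludes.

*Notation.* We write $\mathbb I_{[a,b]}$ for the integers in $[a,b]$, $[k]_p$ for $k$ modulo $p$, and $H_n=\sum_{j=1}^n1/j$. The class $\mathcal K_\infty$ consists of the continuous, strictly increasing, unbounded functions on $[0,\infty)$ that vanish at $0$. The class $\mathcal L$ consists of the non-increasing sequences that tend to $0$.

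## 2 Problem setup

A *problem* consists of a system
$$
x(t+1)=f(x(t),u(t)),
$$
constraint sets $\mathbb X\subseteq\mathbb R^{n_x}$ and $\mathbb U\subseteq\mathbb R^{n_u}$, and a stage cost $\ell:\mathbb X\times\mathbb U\to\mathbb R$. The dimensions $n_x,n_u\ge1$ are arbitrary but fixed. Our examples are scalar and can be padded with zeros.

Let $x_u(k,x)$ be the solution from $x$ under the input $u$, and let $\mathbb U^K(x)$ be the set of sequences in $\mathbb U^K$ that keep it in $\mathbb X$. We set
$$
J_K(x,u)=\sum_{k=0}^{K-1}\ell(x_u(k,x),u(k)),\qquad J^{\rm av}_\infty(x,u)=\limsup_{K\to\infty}\frac1KJ_K(x,u).
$$
A $p$-periodic orbit is a map $\Pi=(\Pi_{\mathbb X},\Pi_{\mathbb U}):\mathbb I_{[0,p-1]}\to\mathbb X\times\mathbb U$ with $\Pi_{\mathbb X}([k+1]_p)=f(\Pi(k))$. It is minimal if $\Pi_{\mathbb X}$ is injective. The distances to the images of $\Pi$ and $\Pi_{\mathbb X}$ are denoted by $\|\cdot\|_\Pi$ and $\|\cdot\|_{\Pi_{\mathbb X}}$.

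We call a problem *admissible* if it satisfies the following conditions, which regroup Assumptions 1–5 of [1].

**Assumption 1 (Continuity and compactness).** Both $\mathbb X$ and $\mathbb U$ are compact, and $f$ and $\ell$ are continuous.

**Assumption 2 (Strict dissipativity).** There are a minimal $p^\star$-periodic orbit $\Pi^\star$ with average cost $\ell^\star$, a continuous $\lambda:\mathbb X\to\mathbb R$, and $\alpha\in\mathcal K_\infty$ such that, for $x\in\mathbb X$ and $u\in\mathbb U^1(x)$,
$$
\tilde\ell(x,u):=\ell(x,u)-\ell^\star+\lambda(x)-\lambda(f(x,u))\ge\alpha(\|(x,u)\|_{\Pi^\star}).
$$

In particular, no trajectory has average cost below $\ell^\star$.

**Assumption 3 (Controllability and reachability).** There are $\kappa>0$, integers $K_1,K_2\ge1$, and $\alpha_c\in\mathcal K_\infty$ with two properties.

1. If $x,y\in\mathbb X$ lie within $\kappa$ of the same point of $\Pi^\star_{\mathbb X}$, then some $u\in\mathbb U^{K_1}(x)$ steers $x$ to $y$, with all state-input pairs within $\alpha_c(\max\{\|x\|_{\Pi^\star_{\mathbb X}},\|y\|_{\Pi^\star_{\mathbb X}}\})$ of $\Pi^\star$.
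2. Every state can be steered feasibly to within $\kappa$ of $\Pi^\star_{\mathbb X}$ in at most $K_2$ steps.

Since costs can be rescaled, a worst-case statement needs a normalization. We use the largest disadvantage that past decisions can cause.

**Definition 1 (Recovery bound).** A number $D>0$ is a *recovery bound* if the following holds whenever $y$ and $y'$ are feasibly reachable from a common state in the same number of steps. For every $K$ and $u'\in\mathbb U^K(y')$, there is $u\in\mathbb U^K(y)$ with
$$
J_k(y,u)\le J_k(y',u')+D\qquad\text{for all }k\in\mathbb I_{[1,K]}.
$$

This is not an additional assumption. From $y$ we can reach $\Pi^\star$ in at most $K_1+K_2$ steps and then follow it. On $\Pi^\star$ the rotated cost $\tilde\ell$ vanishes, because it is non-negative and sums to zero over a period. Hence every $D>4\max|\lambda|+(K_1+K_2)\max\tilde\ell$ is a recovery bound. For $f(x,u)=u$ with $\mathbb X=\mathbb U$ and $0\le\ell\le1$, the choice $u=u'$ shows that $D=1$ is one.

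### 2.1 Economic MPC with a general objective

Fix integers $1\le M\le N$ and put $n=\lfloor N/M\rfloor$. At the times $0,M,2M,\dots$, the controller measures the state $x$, solves
$$
\min_{u\in\mathbb U^N(x)}F(\mathbf x,u,\mathbf c),\qquad \mathbf x=(x_u(k,x))_{k=0}^{N},\quad \mathbf c=\big(\ell(x_u(k,x),u(k))\big)_{k=0}^{N-1}, \tag{2}
$$
and applies the first $M$ inputs of a minimizer.

**Assumption 4 (Objective).** The function $F:(\mathbb R^{n_x})^{N+1}\times(\mathbb R^{n_u})^N\times\mathbb R^N\to\mathbb R$ is continuous. For each fixed $(\mathbf x,u)$ and almost every $\mathbf c$, it is differentiable in $\mathbf c$, with $\partial F/\partial c_k\ge0$ for all $k$ and $\partial F/\partial c_k>0$ for $k<M$.

This covers weighted sums whose weights are non-negative and positive for $k<M$. It also covers finite maxima and minima of such sums, and objectives like $\sum_ke^{c_k}$. Any continuous penalty on $(\mathbf x,u)$ may be added. The *worst-case loss* of $F$ is
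$$
\rho_M(F)=\sup\frac{J_\infty^{\rm av}(x,u^{\rm cl})-\ell^\star}{D}.
$$
The supremum is over all admissible problems, their recovery bounds $D$, all initial states $x$, and all closed-loop inputs $u^{\rm cl}$ that (2) can generate.

A *discount* is an element of
$$
\mathcal B_n=\{\beta\in\mathbb R^n:1=\beta_0\ge\beta_1\ge\dots\ge\beta_{n-1}\ge0\},
$$
and we always put $\beta_n=0$. It is *log-concave* if $\beta_k^2\ge\beta_{k-1}\beta_{k+1}$ for $k\in\mathbb I_{[1,n-1]}$. With the convention $0/0=0$, define
$$
F^\beta=\sum_{k=0}^{nM-1}\beta_{\lfloor k/M\rfloor}c_k,\qquad \chi(\beta)=\sum_{k=0}^{n-1}\frac{(\beta_k-\beta_{k+1})^2}{\beta_k}.
$$
The $k$-th term of $\chi$ lies in $[0,\beta_k-\beta_{k+1}]$, so $\chi$ is continuous on $\mathcal B_n$ and at most $1$. The scheme of [1] is the case $M=1$ with $\beta_k=\beta(k/N)$.

The next example shows that a lower bound for discounts need not extend to other objectives.

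**Example 1 (A nonlinear objective).** Let $N=2$, $M=1$, and $F=\min\{c_0,(c_0+c_1)/2\}$. Consider an admissible problem with $p^\star=1$, and let $\phi(x)$ be the value of (2). For $t\ge K_1+K_2$, the optimal steady state is reachable from the initial state in exactly $t$ steps. Definition 1 then gives $\phi(x(t))\le\delta:=\ell^\star+D/2$ in closed loop.

The optimal plan at time $t$ satisfies either $c_0=\phi(x(t))$, or $c_0+c_1=2\phi(x(t))$ with $c_1\ge\phi(x(t+1))$. In both cases,
$$
c_0+\phi(x(t+1))\le\phi(x(t))+\delta.
$$
Summing over $t$ shows that the loss is at most $D/2$. In contrast, Theorem 2 below shows that every discount with $N=2$ has worst-case loss at least $3/4$, even among problems with $p^\star=1$.

## 3 Main results

The advantage seen in Example 1 disappears once periodic operation is allowed. With $R_n$ from (1), define $\beta^\star\in\mathcal B_n$ by
$$
\beta_k^\star=\prod_{j=1}^k\Big(1-\frac{R_{n-j}}2\Big),\qquad k\in\mathbb I_{[0,n-1]}.
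$$

**Theorem 1 (Minimax loss).** *Let $1\le M\le N$ and $n=\lfloor N/M\rfloor$. Every objective $F$ satisfying Assumption 4 obeys*
$$
\rho_M(F)\ \ge\ \rho_M(F^{\beta^\star})=\frac{R_n}{M}.
$$
*The lower bound holds already for problems with finitely many states and inputs, however ties in (2) are resolved.*

*Proof.* We use four lemmas, whose proofs are in Appendix A. The first two give $\rho_M(F^{\beta^\star})\le R_n/M$.

**Lemma 1 (Optimal discount).** *The discount $\beta^\star$ is log-concave and is the unique minimizer of $\chi$ on $\mathcal B_n$. Moreover,*
$$
\frac4{n+3+\ln n}\le\chi(\beta^\star)=R_n\le\frac4{n+3}.
$$

**Lemma 2 (Performance bound).** *If $\beta\in\mathcal B_n$ is log-concave, then $\rho_M(F^\beta)\le\chi(\beta)/M$.*

For the lower bound, let $0\le d\le e\le n-1$. A *trap* is a directed graph with nodes $y_0,\dots,y_e,o$ and the following edges:

- a waiting loop at $y_0$, of cost $g\in(0,1]$;
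- chain edges $y_k\to y_{k+1}$ for $k<e$, of costs $a_k\in(0,1]$;
- exits $y_k\to o$ for $d\le k\le e$, each of cost $1-\sum_{j<d}a_j>0$;
- a loop at $o$, of cost $0$.

From every node, $o$ can be reached at cost at most $1$. The trap *catches* $w\in\mathbb R^n$ if, among the paths $\pi=(\pi_0,\dots,\pi_{n-1})$ of $n$ edges starting at $y_0$, every minimizer of $\sum_kw_k\operatorname{cost}(\pi_k)$ begins with the waiting loop. Paths may repeat edges. Since there are finitely many such paths, the set of vectors caught by a trap is open. It is also invariant under positive scaling.

**Lemma 3 (Existence of traps).** *Let $w\in[0,1]^n$ with $w_d=1$. Put $b_k=\min\{w_d,\dots,w_k\}$ and $b=(b_d,\dots,b_{n-1})\in\mathcal B_{n-d}$. For each $g\in(0,\chi(b))$, some trap with waiting cost $g$ and first exit at $y_d$ catches $w$.*

The next lemma provides a cost signal along which the gradient of $F$ is caught by the same trap at all times.

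**Lemma 4 (One trap for all times).** *Let $F$ satisfy Assumption 4 and let $g\in(0,R_n)$. There are a trap $G$ with waiting cost $g$, positive integers $\tau_0<\tau_1<\dots$, and numbers $s_0,s_1,\ldots\in[0,1]$ with the following property for all $t\ge0$. The function*
$$
F_t(\mathbf c):=F\big((\tau_t,\dots,\tau_{t+N}),0,\mathbf c\big)
$$
*is differentiable at $\mathbf s_t=(s_t,\dots,s_{t+N-1})$, and $G$ catches the vector $w^t\in\mathbb R^n$ with*
$$
w_k^t=\frac{\partial F_t}{\partial c_{kM+M-1}}(\mathbf s_t).
$$

Fix $g\in(0,R_n)$ and take $G,\tau,s$ from Lemma 4. Fix an integer $q>n+1/g$ and put $p=qM$. The parameters $\theta>0$ and $\varepsilon\in(0,1/n)$ will be chosen below.

*Construction.* Identify $y_k$ with the number $k$ and $o$ with $n$. The states are $\tau_t+\varepsilon z$, abbreviated $(t,z)$, where $t\in\mathbb I_{[0,p-1]}$ is a clock and $z$ is a node. The inputs are $\varepsilon z'$, where $z'$ is a node. Allowed inputs and their costs are as follows.

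| Clock value | Allowed $z'$ | Stage cost |
|---|---|---|
| $t=p-1$ (reset) | $y_0$ | $s_t$ |
| $[t]_M=M-1$ and $t<p-1$ (active) | successors of $z$ in $G$ | $s_t+\theta\operatorname{cost}(z\to z')$ |
| all other $t$ | $z$ | $s_t$ |

An allowed input leads to $([t+1]_p,z')$. For the other inputs we set $f=-1\notin\mathbb X$ and $\ell=0$, so they are infeasible.

*Admissibility.* Assumption 1 holds because the sets are finite. Due to the reset, every simple cycle of the system has length $p$ and passes through $(0,y_0)$. These cycles correspond one-to-one to the paths of $q-1$ edges in $G$ starting at $y_0$.

The path that moves directly to $y_d$, exits, and stays at $o$ costs $1$. Any other path that reaches $o$ contains the same $d$ chain edges, an exit, and a further edge of positive cost. A path that never reaches $o$ uses the waiting loop at least $q-n$ times, and $(q-n)g>1$. Thus there is a unique cheapest simple cycle $\Pi^\star$, with
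$$
\ell^\star=\frac1p\Big(\theta+\sum_{t=0}^{p-1}s_t\Big). \tag{3}
$$

Subtract $\ell^\star$ from the cost of every feasible transition, and a further $\delta>0$ from every transition not on $\Pi^\star$. For small $\delta$, all simple cycles still have non-negative total cost. Hence the least modified cost $\lambda(x)$ of a possibly empty path ending at $x$ is finite. By its definition, $\tilde\ell\ge0$ on $\Pi^\star$ and $\tilde\ell\ge\delta$ on all other feasible transitions. This gives Assumption 2 with a linear $\alpha$. Assumption 3 holds with $K_1=p$, $K_2=2p$, and $\kappa$ smaller than the distance between any two states.

*Recovery bound.* Two states reached from a common state in the same number of steps have the same clock value, so they incur the same offsets $s_t$. From $y$, follow a cheapest route towards $o$ and stay there until the next reset. Afterwards, copy $u'$. The cost in excess of the offsets before the reset is at most $\theta$, and the corresponding excess of $u'$ is non-negative. Hence $D=\theta$ is a recovery bound.

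*Closed loop.* Consider (2) at a state $(t,y_0)$ with $t=jM$ and $j\in\mathbb I_{[0,q-n-1]}$. Since $N\le(n+1)M-1$, we have $t+N\le p-1$, so the prediction contains no reset. Its active steps are at the positions $M-1,2M-1,\dots,nM-1$.

The feasible input sequences therefore correspond to the paths $\pi$ of $n$ edges from $y_0$. The predicted cost vector is $\mathbf s_t+\theta\mathbf c^\pi$, where $\mathbf c^\pi$ contains the edge costs at the active positions and zeros elsewhere. By continuity of $F$, as $\varepsilon\to0$ the objective value of $\pi$ tends to
$$
F_t(\mathbf s_t+\theta\mathbf c^\pi)=F_t(\mathbf s_t)+\theta\sum_{k=0}^{n-1}w_k^t\operatorname{cost}(\pi_k)+o(\theta).
$$
Only finitely many pairs $(t,\pi)$ occur, and $G$ catches every $w^t$. We can thus choose first $\theta$ and then $\varepsilon$ so small that, at each of these states, every minimizer of (2) takes the waiting loop at its first active step.

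Start the closed loop at $(0,y_0)$. It waits during the first $q-n$ blocks of $M$ steps. It pays at least the offsets during the rest of the period and then returns to $(0,y_0)$. By (3),
$$
\frac{J_\infty^{\rm av}-\ell^\star}{D}\ge\frac{(q-n)g-1}{qM}.
$$
Letting $q\to\infty$ and then $g\to R_n$ gives $\rho_M(F)\ge R_n/M$. This applies also to $F^{\beta^\star}$, which satisfies Assumption 4. ∎

**Remark 1.** The minimax loss is asymptotic to $4/N$ when $M/N\to0$, and equals $1/N$ for $M=N$. Re-solving a fixed objective at every step therefore costs asymptotically a factor of four.

**Remark 2.** In Theorem 1, $F$ and $M$ are chosen before the problem. The theorem does not restrict terminal conditions designed from $\Pi^\star$ [15], or the choice $M=p^\star$ in [3]. The hard problems have long periods and may have small $D$. If $F$ depends only on $\mathbf c$ and is positively homogeneous, rescaling $\ell$ gives the same bound for any prescribed $D$.

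We now let the discount depend on the problem. One problem then defeats all discounts at all horizons.

**Theorem 2 (Limits of tuning).** *Let $M=1$ and let $\eta\in\mathcal L$ take values in $(0,1)$. There is an admissible problem with $f(x,u)=u$, a countable compact set $\mathbb X=\mathbb U\subset[0,1]$, $p^\star=1$, and recovery bound $1$ with the following property. For every $N\ge1$ and every $\beta\in\mathcal B_N$, there is an initial state $y$ that the closed loop of $F^\beta$ never leaves and for which*
$$
J_\infty^{\rm av}(y,u^{\rm cl})-\ell^\star\ge\eta(N)\chi(\beta)\ge\eta(N)R_N.
$$

*Proof.* Put $\theta_N=\sqrt{\eta(N)}$. For $\beta\in\mathcal B_N$, Lemma 3 with $d=0$ gives a trap that catches $\beta$, has waiting cost $g>\theta_N\chi(\beta)$, and has an exit of cost $1$ at every $y_k$. The first two properties persist in a neighborhood of $\beta$. By compactness of $\mathcal B_N$, a finite family $\mathcal G_N$ of such traps serves all $\beta\in\mathcal B_N$.

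Take disjoint copies of all traps in $\mathcal G_1,\mathcal G_2,\dots$. Identify all nodes $o$ with $0$, and label the other nodes by distinct numbers $1/i$ with positive integers $i$. This defines $\mathbb X=\mathbb U$. Set $\theta(0)=0$, and $\theta(x)=\theta_N$ on the nonzero nodes of $\mathcal G_N$. The function $\theta$ is continuous, since each family is finite and $\theta_N\to0$. Define
$$
\ell(x,u)=\begin{cases}\theta(x)\operatorname{cost}(x\to u)&\text{on waiting loops and chain edges,}\\ \max\{\theta(x),\theta(u)\}&\text{otherwise.}\end{cases}
$$

Pairs with two nonzero entries are isolated. Near a pair with exactly one zero entry, only the second case occurs. At $(0,0)$, continuity follows from $0\le\ell\le\max\{\theta(x),\theta(u)\}$. Thus $\ell$ is continuous, takes values in $[0,1]$, and vanishes only at $(0,0)$. By compactness, Assumption 2 holds with $\Pi^\star=(0,0)$, $\ell^\star=0$, and $\lambda=0$. Assumption 3 holds with $K_1=K_2=1$, and $D=1$ is a recovery bound.

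Given $N$ and $\beta$, start at the node $y_0$ of a trap in $\mathcal G_N$ that serves $\beta$. A plan that does not begin by waiting follows the chain to some $y_k$ with $0\le k\le N-1$. It then takes a transition from the second case, which costs at least $\theta_N$. Such a plan is no better than exiting from $y_k$ to $0$ and staying there. Since the trap catches $\beta$, some plan that begins by waiting is strictly better. The closed loop therefore stays at $y_0$ and pays $\theta_Ng>\eta(N)\chi(\beta)$ per step. The last inequality of the theorem is Lemma 1. ∎

In particular, the assumptions of [1] alone give no exponential rate uniformly in the initial state, whichever discounts are used.

**Corollary 1 (Worst-case loss of a discount).** *Let $M=1$. Every $\beta\in\mathcal B_N$ satisfies $\rho_1(F^\beta)\ge\chi(\beta)$, with equality if $\beta$ is log-concave. The only minimax optimal discount is $\beta^\star$.*

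*Proof.* Apply Theorem 2 with $\eta(N)$ arbitrarily close to $1$, and use Lemmas 1 and 2. ∎

**Corollary 2 (Logarithmic gap).** *Let $\beta:[0,1]\to[0,1]$ satisfy Assumption 6 of [1]. That is, $\beta$ is non-increasing, Lipschitz, and piecewise continuously differentiable, with $\beta(0)=1$, $\beta(1)=0$, and $\limsup_{\xi\to1}\beta'(\xi)<0$. Then there is $c>0$ such that, for $M=1$ and all $N$, the weights $\beta(k/N)$ have worst-case loss at least $c\ln N/N$. The weights $(1-k/N)^2$ have worst-case loss at most $4/N$.*

*Proof.* Let $L$ be the Lipschitz constant. Choose $c_0>0$ and $\xi_0\in(0,1)$ with $\beta'\le-c_0$ almost everywhere on $[1-\xi_0,1]$. For $1\le j\le\xi_0N$, the term $k=N-j$ of $\chi$ is at least $(c_0/N)^2/(Lj/N)$. Hence
$$
\chi\ge\frac{c_0^2}{LN}H_{\lfloor\xi_0N\rfloor}.
$$
This gives the first claim for large $N$, and $\chi\ge R_N>0$ covers the remaining $N$. The quadratic weights are log-concave and have $\chi=\sum_{j=1}^N(2j-1)^2/(jN)^2\le4/N$. ∎

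**Remark 3.** The slope condition at $\xi=1$, introduced in [1] to simplify the proofs, thus excludes every discount function of optimal worst-case order. The gap is visible on one fixed problem. Take $\eta(N)=1/\sqrt{\ln(N+2)}$ in Theorem 2. From its worst initial state, each discount function admitted in [1] loses at least a constant times $\sqrt{\ln N}/N$. The quadratic discount loses at most $4/N$ from every initial state.

## 4 Numerical examples

**Example 2 (A trap for the linear discount).** Let $N=3$, $M=1$, and $\beta=(1,\frac23,\frac13)$. Take the trap with $d=0$, $e=2$, $a_0=\frac13$, and $a_1=\frac12$. The three paths that leave $y_0$ immediately have weighted costs
$$
1,\qquad\tfrac13+\tfrac23,\qquad\tfrac13+\tfrac23\cdot\tfrac12+\tfrac13,
$$
all equal to $1$. Waiting once and then following the chain pushes the exit beyond the horizon and costs $g+\frac7{18}$. The closed loop therefore waits forever for each $g<\frac{11}{18}=H_3/3$. The optimal discount for this horizon is $(1,\frac58,\frac5{16})$, with worst-case loss $\frac{39}{64}$.

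**Example 3 (Comparison of schemes).** The linear discount $1-\xi$ and the half-linear discount $\min\{1,2-2\xi\}$ from [1] give log-concave weights. Corollary 1 and Theorem 1 yield the following worst-case losses, rounded in the last three columns.

| Scheme | Exact value | $N=10$ | $N=100$ | $N=1000$ |
|---|---|---|---|---|
| Undiscounted, $M=1$ | $1$ | 1 | 1 | 1 |
| Half-linear, $M=1$, $N$ even | $2H_{N/2}/N$ | 0.457 | 0.0900 | 0.0136 |
| Linear, $M=1$ | $H_N/N$ | 0.293 | 0.0519 | 0.00749 |
| $\beta^\star$, $M=1$ | $R_N$ | 0.278 | 0.0376 | 0.00397 |
| Undiscounted, $M=N$ | $1/N$ | 0.1 | 0.01 | 0.001 |

The half-linear discount outperforms the linear one in the simulations of [1], but the order is reversed here. The price of an undiscounted initial segment can be stated exactly. Prepending ones to a discount changes neither $\chi$ nor log-concavity. Among the discounts in $\mathcal B_N$ with $\beta_0=\dots=\beta_L=1$, the least worst-case loss is therefore $R_{N-L}$. For $L=\lfloor N/2\rfloor$, this is asymptotic to $8/N$.

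## 5 Conclusion and outlook

For the problem class of [1], an explicit discount minimizes the worst-case loss in average performance, relative to the recovery bound, among all fixed objectives satisfying Assumption 4. This holds for every prediction and control horizon. For control horizon one, the discount functions of [1] can be improved by a factor of order at least $\ln N$, and no such objective improves on $R_N\sim4/N$.

Our results concern average performance, and we have not analyzed closed-loop stability under $\beta^\star$. Example 1 shows that the minimax value changes when only steady states are allowed. Determining that value for all $N$, or more generally under a known bound on $p^\star$, remains open.

## A Proofs of Lemmas 1–4

*Proof of Lemma 1.* For $n=1$ we have $\chi=1=R_1$. Let $n\ge2$. If $\beta_1=0$, then $\chi(\beta)=1>R_n$. Otherwise put $\beta'=(\beta_1,\dots,\beta_{n-1})/\beta_1\in\mathcal B_{n-1}$. By induction,
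$$
\chi(\beta)=(1-\beta_1)^2+\beta_1\chi(\beta')\ge(1-\beta_1)^2+\beta_1R_{n-1}\ge R_{n-1}-\tfrac14R_{n-1}^2=R_n.
$$
Equality holds exactly when $\beta'$ is optimal and $\beta_1=1-R_{n-1}/2$, that is, when $\beta=\beta^\star$. Since $R_j$ decreases in $j$, the ratios $\beta^\star_{k+1}/\beta^\star_k$ decrease in $k$. Hence $\beta^\star$ is log-concave.

The numbers $A_n=4/R_n$ satisfy $A_1=4$ and $A_{n+1}=A_n+1+1/(A_n-1)$. This gives $A_n\ge n+3$, and then
$$
A_n\le n+3+\sum_{j=1}^{n-1}\frac1{j+2}\le n+3+\ln n.\qquad∎
$$

*Proof of Lemma 2.* By Assumption 3, every feasible input sequence can be extended. Steps of weight zero therefore do not affect the applied inputs, and we may assume $N=nM$ and $\beta_{n-1}>0$. The ratios $\gamma_k=\beta_{k+1}/\beta_k$ satisfy $1\ge\gamma_0\ge\dots\ge\gamma_{n-1}=0$.

Fix an initial state and a reference trajectory from it that reaches $\Pi^\star$ and follows it. Let $r_t$ be the cost of the reference in its $t$-th block of $M$ steps. The averages of $r_t$ tend to $M\ell^\star$. Let $X_t$ be the set of states reachable from the initial state in $tM$ steps. For $x\in X_t$ and $k<n$, define
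$$
v_k^t(x)=\min_{u\in\mathbb U^{(n-k)M}(x)}\ \sum_{j=0}^{n-k-1}\frac{\beta_{k+j}}{\beta_k}(C_j-r_{t+j}),
$$
where $C_j$ is the cost of the $j$-th predicted block. Put $v_n^t=0$. These functions are bounded uniformly in $t$ and $x$.

Summation by parts rewrites the sum above as
$$
\sum_{j=1}^{n-k}\frac{\beta_{k+j-1}-\beta_{k+j}}{\beta_k}\sum_{i=0}^{j-1}(C_i-r_{t+i}),
$$
which is a convex combination of partial sums. Definition 1, applied to $x$ and the reference, gives $v_k^t\le D$. Dynamic programming gives
$$
v_k^t(x)=\min_{u\in\mathbb U^M(x)}\Big\{J_M(x,u)-r_t+\gamma_kv_{k+1}^{t+1}(x_u(M,x))\Big\}. \tag{4}
$$

Let $\Delta_k=\sup_{t,\,x\in X_t}\big(v_k^t(x)-v_{k+1}^t(x)\big)$. For $k\le n-2$, use the minimizer for $v_{k+1}^t(x)$ as a candidate in (4). With $x^+$ the resulting state,
$$
v_k^t(x)-v_{k+1}^t(x)\le\gamma_kv_{k+1}^{t+1}(x^+)-\gamma_{k+1}v_{k+2}^{t+1}(x^+)\le(\gamma_k-\gamma_{k+1})D+\gamma_{k+1}\Delta_{k+1}.
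$$
Take the supremum, multiply by $\beta_{k+1}$, and sum over $k$. Since $\beta_n=0$,
$$
\gamma_0\Delta_0\le D\sum_{k=0}^{n-2}\beta_{k+1}(\gamma_k-\gamma_{k+1})=D\big(\chi(\beta)-(1-\gamma_0)\big).
$$
The equality is summation by parts in $\chi(\beta)=\sum_k(\beta_k-\beta_{k+1})(1-\gamma_k)$.

Let $z_t$ be the closed-loop state at time $tM$, and let $C_t^{\rm cl}$ be the cost of the following block. By (4),
$$
\begin{aligned}
C_t^{\rm cl}-r_t&=v_0^t(z_t)-\gamma_0v_1^{t+1}(z_{t+1})\\
&\le v_0^t(z_t)-v_0^{t+1}(z_{t+1})+(1-\gamma_0)D+\gamma_0\Delta_0\\
&\le v_0^t(z_t)-v_0^{t+1}(z_{t+1})+D\chi(\beta).
\end{aligned}
$$
Averaging over $t$ and dividing by $M$ proves the claim. ∎

*Proof of Lemma 3.* Put $w_n=b_n=0$, and let $e$ be the last index with $b_e>0$. Then $w_{e+1}=0$. We first allow chain edges of cost zero and set
$$
a_k=0\quad(k<d),\qquad a_k=\frac{b_k-b_{k+1}}{w_k}\in[0,1)\quad(d\le k<e).
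$$
All exits then cost $1$. A path that does not begin by waiting exits at some $y_k$ with $d\le k\le e$. Its weighted cost is
$$
\sum_{j=d}^{k-1}(b_j-b_{j+1})+w_k=1-b_k+w_k\ge1.
$$

Now consider the path that waits once, follows the chain to $y_e$, and exits. Its exit either has weight $w_{e+1}=0$ or lies beyond the first $n$ edges. Whenever $a_k>0$, we have $w_{k+1}=b_{k+1}$ and $w_k\ge b_k$. The weighted cost of this path is therefore
$$
w_0g+\sum_{k=d}^{e-1}w_{k+1}a_k\le g+\sum_{k=d}^{e}(b_k-b_{k+1})\frac{b_{k+1}}{b_k}=g+1-\chi(b)<1.
$$
This strict comparison survives if we add a sufficiently small $\epsilon>0$ to every $a_k$ and lower the exit costs to $1-d\epsilon$. The result is a trap that catches $w$. ∎

*Proof of Lemma 4.* In Lemma 3 we have $\chi(b)\ge R_{n-d}\ge R_n>g$. Hence every vector in the compact set $\{w\in[0,1]^n:\max_kw_k=1\}$ is caught by a trap with waiting cost $g$. By openness and scaling invariance, finitely many such traps $G_1,\dots,G_r$ suffice to catch all nonzero vectors with non-negative entries.

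Let $\sigma_1,\sigma_2,\dots$ be independent and uniformly distributed on $[0,1]$. For a set $I=\{i_0<\dots<i_N\}$ of positive integers, the vector $(\sigma_{i_0},\dots,\sigma_{i_{N-1}})$ has a density. Almost surely, $F((i_0,\dots,i_N),0,\cdot)$ is therefore differentiable at this vector, with the signs required in Assumption 4. There are countably many sets $I$, so we can fix a realization for which this holds for all of them.

For each $I$, the partial derivatives at the positions $M-1,2M-1,\dots,nM-1$ form a non-negative vector whose first entry is positive. Color $I$ by the smallest $j$ such that $G_j$ catches this vector.

Ramsey's theorem [12] states that, for any coloring of the $(N+1)$-element subsets of the positive integers with finitely many colors, there is an infinite set all of whose $(N+1)$-element subsets have the same color. Enumerate such a set as $\tau_0<\tau_1<\dots$, let $G$ be the trap of its color, and put $s_t=\sigma_{\tau_t}$. Taking $I=\{\tau_t,\dots,\tau_{t+N}\}$ gives the claim for every $t$. ∎
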